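# Distribution-Free Error Estimation for Data-Augmented Precision Matrices: A Fourth-Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morisset, Hardy and Durmus estimate the quadratic error of ridge and data-augmented precision matrix estimators when $d<n$. Their formulas rest on a correction factor $1-d/n$, which is wrong for mixtures. We ask what replaces this factor, and the condition $d<n$, when the dependence between coordinates is arbitrary. The factor is replaced by sample weights that solve a concave program with no tuning parameter. The dimension is replaced by $d_*$, the norm of the fourth-moment operator of the whitened data. If $d_*/n$ stays below one, we estimate bilinear forms of the precision matrix, and the error of the augmented estimator, at the rate $n^{-1/2+o(1)}$. This needs only moment bounds on one-dimensional marginals. If $d_*/n$ stays above one, we show for Gaussian mixtures that every estimator is slower by a power of $n$, even when $d<n$.

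## 1 Introduction

Let $X=[X_1,\dots,X_n]\in\mathbb R^{d\times n}$ have i.i.d. columns. Write $\Sigma=\mathbb E[X_1X_1^\top]$, $\Omega=\Sigma^{-1}$ and $C_X=XX^\top/n$. Given artificial samples $G=[G_1,\dots,G_m]$ and $\lambda>0$, Morisset, Hardy and Durmus [1] study the estimator and error

$$R=\Big(\frac{XX^\top+GG^\top}{n+m}+\lambda I\Big)^{-1},\qquad \mathcal E=\frac1d\|R-\Omega\|_F^2=\frac1d\big(\operatorname{tr}R^2-2T+\operatorname{tr}\Omega^2\big),$$

where $T=\operatorname{tr}(\Omega R)$. The first term is observed and the last does not depend on the method. Comparing or tuning methods therefore amounts to estimating $T$. For $m=0$, the estimator of [1] can be written as

$$(1-d/n)\operatorname{tr}(C_X^{-1}R)-n^{-1}(\operatorname{tr}R)^2.\tag{1}$$

Both (1) and its augmented version use the fact that $(1-d/n)C_X^{-1}$ is nearly unbiased for $\Omega$. This holds when the whitened data have independent coordinates, or concentrate as if they did. It can fail for a mixture of classes, which is the natural model for the image datasets used in [1].

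For example, let $X_1=\sqrt2\,b\,g$ with $b\sim\mathrm{Ber}(1/2)$ and $g\sim\mathrm N(0,I)$, so that $\Omega=I$. If $d/n\to\gamma\in(0,1/2)$, then
$$(1-d/n)\,d^{-1}\operatorname{tr}C_X^{-1}\to\frac{1-\gamma}{1-2\gamma}\neq1.$$

This raises the question we study: **if nothing is known about the dependence between coordinates, how many samples are needed to estimate the error at the parametric rate, and by what formula?** Our contributions are the following.

- In Section 2 we construct a reweighted inverse $\hat\Omega$ that replaces $(1-d/n)C_X^{-1}$. It works once $n$ exceeds an effective dimension $d_*$, whatever the condition number of $\Sigma$.
- In Section 3 we give a closed-form estimator of $T$ for arbitrary sample-wise augmentations. It does not use the law of the augmentation.
- In Section 4 we show that no method can improve the threshold $n=d_*$.

**Notation and convention.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is $\circ$. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its probability is at least $1-n^{-D}$ for large $n$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\delta\zeta$ w.o.p. for every $\delta>0$. All bounds are uniform given the constants in the assumptions.

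### 1.1 Related work

**Data augmentation.** The closest work is [1]. It treats concentrated data, and its bound for augmented data is small only when $\Sigma$ nearly commutes with the augmentation covariance. The same authors derive deterministic equivalents for augmented regression in [2], again under Lipschitz concentration. Formula (1) is a high-dimensional form of the Stein–Haff identity [3].

**Precision matrix estimation.** El Karoui [4] showed that elliptical data change the bias of $C_X^{-1}$, and corrected it within that model. In randomized linear algebra this bias is called inversion bias [5]. Niu, Liao, Ling and Mahoney [6] reduce it for row sampling by using the leverage scores of a known matrix. Our oracle weights (4) have the same form as theirs. Here the population leverages are unknown, $n/d$ is bounded, and the weights may be negative.

Chang and Kuchibhotla [7] debias precision functionals under moment assumptions, starting from an accurate pilot estimate of $\Sigma$. For $d\asymp n$, functionals of this kind are treated in [8, 9] with random matrix tools that need quadratic forms to concentrate. We know of no earlier distribution-free $n^{-1/2+o(1)}$ rate down to a sharp value of $n/d$.

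**Random matrix theory.** Our main argument adds one sample at a time while moving a shift. This idea comes from the barrier method [10] and the method of random characteristics [11]. The operator behind $d_*$ is known from the stability of least-mean-squares iterations [12]. Our concave program is dual to a problem on the set of correlation matrices studied in [13]. The lower bound uses moment matching, as in [14].

## 2 Inverse covariance estimation by reweighting

Put $Z_i=\Sigma^{-1/2}X_i$ and $Z=Z_1$.

**H1 (Marginal moments).** $\Sigma$ is invertible, and $\|u^\top Z\|_{L^p}\le c_p$ for all unit vectors $u$ and all $p\ge1$.

Define the effective dimension
$$d_*=\sup_{\|A\|_F=1}\mathbb E\,(Z^\top AZ)^2 .$$
We always have $d\le d_*\le c_4^4\,d$. For independent centered coordinates, $d_*=d+O(1)$. For a scale mixture $Z=\sqrt\tau\,g$, we have $d_*=(d+2)\,\mathbb E\tau^2$.

**H2 (Sample size).** $d_*\le(1-\varepsilon)n$ for some fixed $\varepsilon>0$.

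Let the columns of $N$ form an orthonormal basis of $\ker X$. Define
$$\hat v=\arg\max\Big\{\log\det\big(N^\top\operatorname{diag}(v)N\big)-\sum_iv_i\ :\ v\in\mathbb R^n,\ N^\top\operatorname{diag}(v)N\succ0\Big\},\tag{2}$$
and then
$$\begin{pmatrix}\hat\Gamma&\hat P^\top\\ \hat P&-\hat\Omega\end{pmatrix}=\begin{pmatrix}\operatorname{diag}(\hat v)&X^\top/\sqrt n\\ X/\sqrt n&0\end{pmatrix}^{-1}.\tag{3}$$
If these objects are undefined, our estimators are set to zero.

The program (2) is concave, and its optimality condition is $\hat\Gamma_{ii}=1$ for all $i$. When no $\hat v_i$ vanishes, the weights $w_i=1/\hat v_i$ satisfy
$$\hat\Omega=\Big(\frac1n\sum_iw_iX_iX_i^\top\Big)^{-1},\qquad w_i(1-h_i)=1,$$
where $h_i=w_iX_i^\top\hat\Omega X_i/n$ is the weighted leverage. Equal weights give back $(1-d/n)C_X^{-1}$.

**Theorem 1.** *Assume H1 and H2. Then w.o.p. (2) has a unique solution and (3) is well defined. For all deterministic $a,b\in\mathbb R^d$,*
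$$a^\top(\hat\Omega-\Omega)b\prec n^{-1/2}\sqrt{a^\top\Omega a\;b^\top\Omega b}.$$

The exponent $1/2$ is optimal. In the introductory example, changing $\mathbb P(b=1)$ by $cn^{-1/2}$ cannot be detected reliably, and it rescales $\Omega$ by a relative amount of order $n^{-1/2}$.

The proof, in Appendix B, compares $\hat v$ with oracle weights. Let $y_i=Z_i/\sqrt n$, $Y=[y_1,\dots,y_n]$, and
$$v_i^*=1-|y_i|^2,\qquad M=\begin{pmatrix}\operatorname{diag}(v^*)&Y^\top\\ Y&0\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}\Gamma&P^\top\\ P&-Q\end{pmatrix}.\tag{4}$$

**Proposition 1.** *Assume H1 and H2. Then w.o.p. $M$ is invertible and has exactly $d$ negative eigenvalues. Moreover $\|M^{-1}\|\prec1$, and $u^\top(Q-I)u'\prec n^{-1/2}$ for deterministic unit vectors $u,u'$. The same holds after deleting the rows and columns of any three or fewer samples.*

The idea of the proof, given in Appendix A, is as follows. Start from the identity matrix, and replace a fraction $1/n$ of it by one weighted sample at each step. The weight can be chosen so that the inverse obeys
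$$Q_k\approx Q_{k-1}-n^{-1}Q_{k-1}(Z_kZ_k^\top-I)Q_{k-1}.$$
This recursion defines a martingale for every law of $Z$. Its second moments follow a Riccati equation that explodes at time $k/n=n/d_*$. Assumption H2 says that the samples run out first.

## 3 Error estimation under generic data augmentation

**H3 (Sample-wise augmentation).** $G_j=g_j(X_{I_j},\zeta_j)$, where the maps $g_j$ are measurable and the seeds $\zeta_j$ are independent of each other and of $X$. The parents $I_j$ are deterministic, and each index occurs at most $(1+m/n)\log n$ times. Every column $\tilde x$ of $[X,G]$ satisfies $\|u^\top\tilde x\|_{L^p}\le c_p$ for all unit $u$ and all $p$.

Uniformly drawn parents meet the counting condition w.o.p., so they are covered by conditioning. Thus H3 includes additive noise, masking, salt-and-pepper noise, flips and crops. It also includes any fixed generator with bounded marginal moments, for which $g_j$ ignores its first argument. No smoothness or commutation is required, and $m\ge0$ is arbitrary.

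Let $U=[X,G]/\sqrt{n+m}$ have columns $u_a$. Let $\pi(a)$ be the parent of column $a$, a real sample being its own parent. With $\hat P_i$ the $i$-th column of $\hat P$, set
$$\Psi=I-U^\top RU,\qquad \hat K_{ab}=\Psi_{ab}\,\hat\Gamma_{\pi(a)\pi(b)},\qquad \hat\beta_a=u_a^\top R\hat P_{\pi(a)}.$$
Our estimator is
$$\hat T=\operatorname{tr}(\hat\Omega R)-\hat\beta^\top\hat K^{-1}\hat\beta,\qquad \hat{\mathcal E}=\frac1d\big(\operatorname{tr}R^2-2\hat T+\operatorname{tr}\Omega^2\big).\tag{5}$$
The matrix $\hat K$ is invertible by the Schur product theorem, since $\Psi\succ0$ and $\hat\Gamma$ is a correlation matrix. As in [1], $\hat{\mathcal E}$ is known up to a constant shared by all methods.

**Theorem 2.** *Assume H1, H2 and H3, and fix $\lambda>0$. For every $\delta>0$ and all large $n$,*
$$\mathbb P\Big(|\hat{\mathcal E}-\mathcal E|>n^{-1/2+\delta}\,\frac{\operatorname{tr}\Omega}{d}\Big)\le n^{-\delta}.$$

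The second term of $\hat T$ corrects for the fact that $\hat\Omega$ and $R$ use the same samples. It plays the role of $(\operatorname{tr}R)^2/n$ in (1). The proof is in Appendix C.

## 4 Sharpness of the threshold

One might expect $n>d$ to suffice, since $C_X$ is then typically invertible. The next result shows that it does not.

Let $\theta$ be a random label with any law. Let $\Sigma_\theta$ be $(d-1)\times(d-1)$ matrices with $0\preceq\Sigma_\theta\preceq\kappa I$ and $\mathbb E\Sigma_\theta=I$. They need not commute. Let $\mathsf P$ be the mixture of the laws $\mathrm N(0,\operatorname{diag}(n^{-2},\Sigma_\theta))$. Its first coordinate acts as one very faint pixel.

Let $\mathcal N_\delta$ be the set of centered Gaussian mixtures with the same label law whose class covariances lie between $1-\delta$ and $1+\delta$ times those of $\mathsf P$. Take $\delta\le1/2$.

**Theorem 3.** *Suppose $d\le n$ and $d_*(\mathsf P)\ge(1+\varepsilon)n$. Fix $\lambda>0$ and any scheme that satisfies H3 on $\mathcal N_\delta$, possibly with $m=0$. There is $c=c(\kappa,\varepsilon,\delta)>0$ such that, for large $n$, every estimator $\tilde T$ satisfies*
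$$\sup_{\mathcal N_\delta}\ \mathbb P\big(|\tilde T-T|\ge n^{-1/2+c}\operatorname{tr}\Omega\big)\ge\frac13,$$
*even if it sees the labels. The same lower bound holds for the relative error in estimating $\Omega_{11}$.*

On $\mathcal N_\delta$, the effective dimension varies by a factor $1+O(\delta)$, up to a bounded additive term. So if $d_*(\mathsf P)\le(1-\varepsilon)n$ and $\delta$ is small, Theorems 1 and 2 apply on the whole neighborhood. The transition is therefore at $n=d_*$ for each such mixture.

For instance, take $\Sigma_\theta=\theta I$ with $\theta$ uniform on $\{1/4,7/4\}$. The threshold is $n\approx25d/16$, although the whitened sample covariance is well conditioned for every fixed ratio $n/d>1$. The proof is in Appendix D.

## 5 Conclusion

The error of an augmented precision matrix estimator can be estimated without any model for the dependence between coordinates. The required sample size is $d_*$ rather than $d$.

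The results have three limits. The upper bounds use all moments and lose a factor $n^{o(1)}$. Theorem 2 keeps $\lambda$ fixed and does not cover generators trained on $X$. The converse is proved for Gaussian mixtures with one independent coordinate, and its statement about $T$ uses the small variance of that coordinate. Whether it extends to every law in H1 remains open.

## Appendix A. Proof of Proposition 1

By the singular value decomposition and Minkowski's inequality, every deterministic matrix $A$ satisfies
$$\big\||AZ|\big\|_{L^p}\le C_p\|A\|_F,\qquad\|Z^\top AZ\|_{L^p}\le C_p\|A\|_*.\tag{6}$$

For symmetric $A$, put $\mathcal T(A)=\mathbb E[(Z^\top AZ)ZZ^\top]$ and $|A|_Z=\|Z^\top AZ\|_{L^2}$. The latter is a Hilbert seminorm. The map $\mathcal T$ preserves positive semidefiniteness and has norm $d_*$ for $\|\cdot\|_F$. By (6) and Cauchy–Schwarz,
$$|\operatorname{tr}A|\le|A|_Z\le C\|A\|_*,\qquad\|\mathcal T(A)\|\le C|A|_Z.\tag{7}$$

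### A.1 The process

We construct weights $v_k^\circ$ and matrices
$$M_k=\begin{pmatrix}\operatorname{diag}(v_1^\circ,\dots,v_k^\circ)&Y_k^\top\\ Y_k&-(1-k/n)I\end{pmatrix},\qquad Y_k=[y_1,\dots,y_k].$$
Let $J_k$ be $M_k^{-1}$, padded with zeros to size $n+d$. Let $H_k=[P_k,-Q_k]$ be its last $d$ rows, and let $\Pi$ project onto the last $d$ coordinates. In this appendix the subscript $k$ denotes time, and $J,H,Q,S$ without a subscript refer to time $k-1$.

Each step has two parts. First add $I/n$ to the lower right block, and mark the resulting inverse and its blocks by primes. Then
$$H'=(I-Q/n)^{-1}H,\qquad Q'=(I-Q/n)^{-1}Q.$$
Next add sample $k$ with weight $v_k^\circ=1-y_k^\top Q'y_k$. The new Schur complement equals $1$. With $w=e_k-H'^\top y_k$, this gives
$$J_k=J'+ww^\top,\qquad H_k=H'+Q'y_kw^\top,\qquad Q_k=Q'-Q'y_ky_k^\top Q'.\tag{8}$$
While $\|Q\|<n$, the shift crosses no singular matrix, and the new sample adds one positive eigenvalue. Hence $M_k$ keeps exactly $d$ negative eigenvalues.

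By H2, the series $B=2\sum_{j\ge0}(\mathcal T/n)^j(I)$ converges. It satisfies
$$B=2I+\mathcal T(B)/n\succeq2I,\qquad\|B\|_F\le2\sqrt d/\varepsilon.$$
Hence $\operatorname{tr}B\le2n/\varepsilon$, and $\|B\|\le C$ by (7). Define
$$S_k=P_kP_k^\top+Q_k\Big(B-\frac kn(B-I)\Big)Q_k.$$
Then $S_0=B$ and $\operatorname{tr}S_k\ge\|H_k\|_F^2$.

Fix $\delta\in(0,1/10)$. Let $\tau$ be the first $k$ at which $\operatorname{tr}S_k>3n/\varepsilon$, or $\|J_k\|>n^\delta$, or $k=n$. We work on $\{k\le\tau\}$ and write $\mathbb E_k$ for integration over $Z_k$.

### A.2 Control of the trace

Set
$$S'=(I-Q/n)^{-1}\big(S-n^{-1}Q(B-I)Q\big)(I-Q/n)^{-1}.$$
Since $H'e_k=0$, equation (8) gives, with $y=y_k$,
$$S_k=S'-Q'yy^\top S'-S'yy^\top Q'+(1+y^\top S'y)\,Q'yy^\top Q'.$$
Take expectations and remove the primes, using $\|\mathcal T(A)\|\le Cn\|A\|$. The terms $(QS+SQ)/n$ cancel. Up to an error of operator norm $Cn^{-2+6\delta}$,
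$$\mathbb E_kS_k-S=\frac1nQ\Big(2I-B+\frac{\mathcal T(S)}n\Big)Q=\frac1{n^2}Q\,\mathcal T(S-B)\,Q.$$
By (7) and $\|Q\|_F^2\le3n/\varepsilon$, the right side has $|\cdot|_Z$-seminorm at most $(C/n)|S-B|_Z$.

The conditional $L^p$ norm of $\|S_k-S\|_*$ is at most $C_pn^{4\delta}$. By Burkholder's inequality in Hilbert space, the martingale part of $S_{k\wedge\tau}$ is therefore $O_\prec(n^{1/2+4\delta})$ in $|\cdot|_Z$, uniformly in $k$. The discrete Gronwall lemma gives
$$\max_{k\le\tau}|S_k-B|_Z\prec n^{1/2+4\delta}.$$
By (7), w.o.p. $\operatorname{tr}S_\tau<3n/\varepsilon$.

### A.3 Control of the operator norm

Fix an even integer $r\ge4$. During the shift, the inverse is $J(s)=(I+sJ\Pi)^{-1}J$ for $0\le s\le1/n$. Its singular values are at most twice those of $J$, and $\partial_sJ(s)=-J(s)\Pi J(s)$. Taylor expansion at $s=1/n$ gives
$$\operatorname{tr}J'^r=\operatorname{tr}J^r-\frac rn\operatorname{tr}(\Pi J'^{r+1})+O_r(n^{-2}\operatorname{tr}J^{r+2}).\tag{9}$$

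Now expand $\operatorname{tr}(J'+ww^\top)^r$. The terms containing one copy of $ww^\top$ have total mean $(r/n)\operatorname{tr}(\Pi J'^{r+1})$. This cancels the middle term of (9).

A term containing $j\ge2$ copies equals $\prod_{l=1}^jw^\top J'^{a_l}w$, with $\sum_la_l=r-j$. Hölder's inequality for the spectral measure of $J'$ at $w$ bounds its modulus by
$$|w|^{2j-2}\,w^\top|J'|^{r-j}w\le|w|^{2j}+|w|^{2j-2}\,w^\top J'^{r-2}w.$$
By (6) and $\|H'\|_F^2\le Cn$, all conditional moments of $|w|$ are bounded. Also, $w^\top J'^{r-2}w$ has conditional $L^2$ norm at most $C\operatorname{tr}J'^r/n$. Therefore
$$\mathbb E_k\operatorname{tr}J_k^r\le(1+C_r/n)\operatorname{tr}J^r+C_r.$$
It follows that $\mathbb E\operatorname{tr}J_\tau^r\le C_rn$, and so $\mathbb P(\|J_\tau\|>n^\delta)\le C_rn^{1-r\delta}$. Since $r$ and $\delta$ are arbitrary, the process reaches time $n$ w.o.p., and $\max_k\|J_k\|\prec1$.

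### A.4 Conclusion

By (8), for $k\le\tau$,
$$Q_k-Q=-n^{-1}Q'(Z_kZ_k^\top-I)Q'+O(n^{-2+3\delta})$$
in operator norm. Burkholder's inequality, with $\delta$ arbitrarily small, gives $u^\top(Q_k-I)u'\prec n^{-1/2}$.

Since $Q'$ is independent of $y_k$, this also gives $v_k^\circ-v_k^*\prec n^{-1/2}$. For $k\ge n-3$, the matrix $M_k$ is thus within $O_\prec(n^{-1/2})$ in operator norm of the matrix (4) built on the first $k$ samples. Their inverses are equally close, and their inertias agree. Exchangeability covers any choice of deleted samples. ∎

## Appendix B. Proof of Theorem 1

We use the matrix Bernstein inequality [15]. For independent centered symmetric $k\times k$ matrices $S_i$ with $\|S_i\|\le b$ and $\|\sum_i\mathbb ES_i^2\|\le\sigma^2$, it states
$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$
After truncation it gives $\|Y\|\prec1$.

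Superscripts denote deleted samples, and $P_i$ now denotes the $i$-th column of $P$. The Schur complement formulas give, for $j\ne i$,
$$\Gamma_{ii}=\frac1{v_i^*+y_i^\top Q^{(i)}y_i},\qquad P_i=\Gamma_{ii}Q^{(i)}y_i,$$
$$\Gamma_{ij}=-\Gamma_{ii}\,y_i^\top P_j^{(i)},\qquad Q=Q^{(i)}-\frac{P_iP_i^\top}{\Gamma_{ii}}.\tag{10}$$
Proposition 1 and independence imply, for all $i,j$,
$$\Gamma_{ij}-\delta_{ij}\prec n^{-1/2}.\tag{11}$$

The inertia of $M$ means that $N^\top\operatorname{diag}(v^*)N\succ0$. Since $v_i^*\le1$,
$$\Gamma=N\big(N^\top\operatorname{diag}(v^*)N\big)^{-1}N^\top\succeq NN^\top.$$
At $v^*$, the objective in (2) has gradient $(\Gamma_{ii}-1)_i$ and Hessian $-\Gamma\circ\Gamma$.

**Lemma 1.** $\|(\Gamma\circ\Gamma)^{-1}\|_{\ell^\infty\to\ell^\infty}\prec1$.

*Proof.* Put $q(a)=\|N^\top\operatorname{diag}(a)N\|_F^2$. By the Schur product theorem, $q(a)\le a^\top(\Gamma\circ\Gamma)a$. We first show that $|a|^2\prec q(a)$, simultaneously for all $a$.

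Partition $[n]$ into a bounded number of blocks, with sizes between $\varepsilon n/8$ and $\varepsilon n/2$. Fix a block $E$ with complement $F$. Apply Proposition 1 to the samples in $F$. Together with the identity $YP^\top=I$, it shows that $Y_F$ has a right inverse $L$ with $\|L\|\prec1$, depending only on $Y_F$.

The vectors $e_t-Ly_t$, $t\in E$, lie in $\ker Y$ and form a matrix of norm $O_\prec(1)$. With $D=L^\top\operatorname{diag}(a_F)L$, this yields
$$\|\operatorname{diag}(a_E)+Y_E^\top DY_E\|_F^2\prec q(a).\tag{12}$$

Split $E$ into halves $E_1,E_2$. Put $\chi_t=LZ_t$, $C_0=LL^\top$, and $C_l=|E_l|^{-1}\sum_{t\in E_l}\chi_t\chi_t^\top$. Then
$$\|Y_{E_1}^\top DY_{E_2}\|_F^2=\frac{|E_1||E_2|}{n^2}\,a_F^\top(C_1\circ C_2)a_F,\qquad\|D\|_F^2=a_F^\top(C_0\circ C_0)a_F.$$
For a fixed symmetric $A$, the matrix $C_l\circ A$ averages the conditionally independent matrices $\operatorname{diag}(\chi_t)A\operatorname{diag}(\chi_t)$. Since $|\chi_t|_\infty\prec1$, matrix Bernstein gives $\|(C_l-C_0)\circ A\|\prec n^{-1/2}\|A\|$. Applying this twice, we get $\|C_1\circ C_2-C_0\circ C_0\|\prec n^{-1/2}$.

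The off-diagonal block of (12) now gives $\|D\|_F^2\prec q(a)+n^{-1/2}|a|^2$. By (12) again, $|a_E|^2$ obeys the same bound. Summing over blocks proves $|a|^2\prec q(a)$.

Finally, let $(\Gamma\circ\Gamma)a=b$. We have just shown that $|a|\prec\sqrt n\,|b|_\infty$. The $i$-th equation and (11) give $|a_i|\prec|b_i|+n^{-1/2}|a|\prec|b|_\infty$. ∎

Let $\Gamma(v)$ be the upper left block in (4) with $v^*$ replaced by $v$. Fix a small $\delta>0$. Uniformly on the cube $|x|_\infty\le n^{-1/2+\delta}$, the resolvent expansion gives
$$\Gamma(v^*+x)=\Gamma-\Gamma\operatorname{diag}(x)\Gamma+O_\prec(|x|_\infty^2)$$
in operator norm. By (11) and Lemma 1, the continuous map
$$x\mapsto x+(\Gamma\circ\Gamma)^{-1}\big(\Gamma(v^*+x)_{ii}-1\big)_i$$
sends this cube into itself w.o.p. Brouwer's theorem gives a fixed point.

The inertia is constant on the cube, so this fixed point gives a feasible critical point of (2). The objective is strictly concave because $q$ is positive definite. The critical point is therefore $\hat v$, and $|\hat v-v^*|_\infty\prec n^{-1/2}$. Undoing the whitening,
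$$\|\hat\Gamma-\Gamma\|+\|\Sigma^{1/2}\hat P-P\|+\|\Sigma^{1/2}\hat\Omega\Sigma^{1/2}-Q\|\prec n^{-1/2}.\tag{13}$$
Proposition 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2

Let $U_i$ be the block of columns of $U$ with parent $i$. The groups $(Z_i,U_i)$ are independent, and superscripts now denote deleted groups. By H3, $\|DU_i\|_F\prec n^{-1/2}\|D\|_F$ for any $D$ independent of group $i$. Matrix Bernstein gives $\|U\|\prec1$. We also have
$$R=R^{(i)}-RU_iU_i^\top R^{(i)},\qquad U_i^\top R=\Psi_{ii}U_i^\top R^{(i)},\tag{14}$$
where indices on $\Psi$, and on $K$ below, refer to blocks.

### C.1 Reduction to the oracle weights

Put $A=\Sigma^{-1/2}/\sqrt{\operatorname{tr}\Omega}$, so that $\|A\|_F=1$. Define $K_{ij}=\Gamma_{ij}\Psi_{ij}$ and $\beta_i=U_i^\top RAP_i$.

We have $\lambda(\lambda+\|U\|^2)^{-1}I\preceq\Psi\preceq I$. The Schur product theorem and (11) then give $\|K^{-1}\|\prec1$ and $\|\hat K-K\|\le\|\hat\Gamma-\Gamma\|$. Moreover $|\beta|\le C\|AP\|_F\prec1$. By (13), the same computation gives $|\hat\beta/\sqrt{\operatorname{tr}\Omega}-\beta|\prec n^{-1/2}$. Hence
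$$\hat T/\operatorname{tr}\Omega=\operatorname{tr}(RAQA)-\beta^\top K^{-1}\beta+O_\prec(n^{-1/2}).\tag{15}$$

Put $t_i=U_i^\top R^{(i)}Ay_i$. From $\sum_iy_iP_i^\top=I$ and (14), we obtain the exact identity
$$RA=RAQ-\sum_iRU_it_iP_i^\top+\Xi,\qquad\Xi=\sum_iR^{(i)}Ay_iP_i^\top-RAQ.\tag{16}$$
Multiplying by $A$ and taking traces,
$$T/\operatorname{tr}\Omega=\operatorname{tr}(RAQA)-\beta^\top t+\operatorname{tr}(\Xi A).\tag{17}$$
It remains to show that $\operatorname{tr}(\Xi A)$ is small and that $Kt\approx\beta$.

### C.2 The remainder

**Lemma 2.** *Let $B$ be deterministic and symmetric with $\|B\|_F\le1$. Let $\mathcal L$ be a linear map into a Euclidean space, independent of the groups that enter $\Xi$. Suppose that for every deterministic $D$ and every $p$,*
$$\big\||\mathcal L(D)|\big\|_{L^p}\le C_p(\log n)\|DB\|_*.$$
*Then $\mathcal L(\Xi)=\bar\xi+O_\prec(n^{-1/2})$, where $\mathbb E|\bar\xi|^2\le n^{-1+o(1)}$. The same holds for $\Xi^{(j)}$.*

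*Proof.* Replace each matrix $Q^{(\cdot)}$ by zero when it is undefined or has norm above $n$. This changes nothing w.o.p. and preserves independence. It also lets us turn $\prec$ bounds into moment bounds. Set
$$\xi_i=\mathcal L\big(R^{(i)}A(Z_iZ_i^\top-I)Q^{(i)}\big),\qquad\bar\xi=\frac1n\sum_i\xi_i.$$
By (6), $|AZ_i|\prec1$ and $|BQ^{(i)}Z_i|\prec1$. Hence $\xi_i\prec1$.

By (10) and (14), for $i\ne l$, each of
$$\|(R-R^{(l)})A\|_F,\quad\|(Q-Q^{(l)})B\|_F,\quad|(R^{(i)}-R^{(il)})AZ_i|,\quad|B(Q^{(i)}-Q^{(il)})Z_i|$$
is $O_\prec(n^{-1/2})$. Indeed, each has a factor consisting of $U_l$ or $y_l$ multiplied by an independent matrix of Frobenius norm $O_\prec(1)$. The first two bounds also hold with group $i$ deleted.

The first two bounds, together with $P_i=(1+O_\prec(n^{-1/2}))Q^{(i)}y_i$, give $\mathcal L(\Xi)-\bar\xi\prec n^{-1/2}$. All four give $\xi_i-\xi_i^{(l)}\prec n^{-1/2}$.

Both $\xi_i$ and $\xi_i^{(l)}$ have mean zero over group $i$, and $\xi_i^{(l)}$ does not involve group $l$. So for $i\ne l$,
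$$\mathbb E\langle\xi_i,\xi_l\rangle=\mathbb E\langle\xi_i-\xi_i^{(l)},\xi_l-\xi_l^{(i)}\rangle\le n^{-1+o(1)}.$$
Summing proves the claim. For $\Xi^{(j)}$, delete group $j$ throughout. The missing summand costs $O_\prec(1/n)$. ∎

### C.3 The linear system

Write (16) for the sample without group $j$. Multiply it by $\Gamma_{jj}\Psi_{jj}U_j^\top$ on the left and by $y_j$ on the right. By (10) and (14),
$$K_{jj}t_j=\beta_j-\sum_{i\ne j}K_{ji}\,t_i^{(j)}+K_{jj}U_j^\top\Xi^{(j)}y_j.$$
For $i\ne j$, we have $\|K_{ji}\|\le|\Gamma_{ij}|\,\|U_j^\top R^{(j)}U_i\|\prec1/n$. We also have
$$t_i^{(j)}-t_i=U_i^\top R^{(i)}U_j\;U_j^\top R^{(ij)}Ay_i\prec1/n.$$
Consequently,
$$|Kt-\beta|^2\prec\frac1n+\frac1n\sum_j|U_j^\top\Xi^{(j)}Z_j|^2.$$

Apply Lemma 2 to $\mathcal L(D)=U_j^\top DZ_j$ with $B=I/\sqrt n$. Its hypothesis follows from the singular value decomposition of $D$ and Hölder's inequality. Apply it also to $\mathcal L(D)=\operatorname{tr}(DA)$ with $B=A$.

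Comparing (15) with (17) now gives
$$|\hat T-T|/\operatorname{tr}\Omega\prec n^{-1/2}+\Delta$$
for a random variable $\Delta$ with $\mathbb E\Delta^2\le n^{-1+o(1)}$. Markov's inequality finishes the proof. ∎

## Appendix D. Proof of Theorem 3

Notation in this appendix is local. Put $p=d-1$. Let $\bar d$ be the norm of the positive operator $A\mapsto\mathbb E[\operatorname{tr}(A\Sigma_\theta)\Sigma_\theta]$, so that $p\le\bar d\le\kappa^2p$.

Conditioning on $\theta$ gives $\sqrt{d_*}\le\sqrt{\bar d}+1+\sqrt2\,\kappa$. Hence $\bar d\ge(1+\varepsilon/2)n$ for large $n$, and $p\asymp n$.

Let $A$ be a top eigenmatrix of this operator, with $\|A\|_F^2=\bar d$. Define
$$\varphi(\theta)=\operatorname{tr}(A\Sigma_\theta)/\bar d,\qquad\mu=\bar d/p,\qquad\rho=(1+\varepsilon/4)^{-1/2}.$$
Then $\mathbb E[\varphi\Sigma_\theta]=A$, $|\varphi|\le\kappa$, and $\|A\|\le\kappa$.

### D.1 Two priors

Choose $s>0$ with $8\kappa s<\delta$ and $1-s>(1+s)\rho$. Let $k=\lfloor c_0\log n\rfloor$. For $0\le j\le k$, set
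$$s_j=\frac{sj}k,\qquad a=\frac{((1-s)/\rho)^k}{\sqrt n\,\log n},\qquad\dot w_j=\frac a{\prod_{l\ne j}(s_j-s_l)}.$$
Partial fractions give
$$\sum_j\frac{\dot w_j}{1-xs_j}=\frac{a\,x^k}{\prod_j(1-xs_j)}.\tag{18}$$
For a small constant $c_0$, we have $\sum_j|\dot w_j|\le a(2e/s)^k\le n^{-1/3}$. For $t\in[0,1]$, put $w_j(t)=2n^{-1/3}+t\dot w_j$.

Draw independent vectors $v_0,\dots,v_k\sim\mathrm N(0,I_p/p)$. Given these vectors, an observation is $(\xi/n,z)$, where
$$z=\Sigma_\theta^{1/2}g+\sum_j\Big(\sqrt{w_j}\,\varphi(\theta)\xi+\sqrt{s_j/\mu}\,\zeta_j\Big)\Sigma_\theta v_j.$$
Here $\xi$, $g$ and the $\zeta_j$ are independent standard Gaussians, drawn afresh with $\theta$ for each observation. Since $\|[v_0,\dots,v_k]\|\le2$ w.o.p., this law belongs to $\mathcal N_\delta$ w.o.p. We compare the priors obtained for $t=0$ and $t=1$.

### D.2 The target differs

Put $\Delta_l=\mathbb E_\theta[\Sigma_\theta v_lv_l^\top\Sigma_\theta]$. Given the $v_j$,
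$$\mathbb E[\xi z]=\sum_j\sqrt{w_j}\,Av_j,\qquad\mathbb E[zz^\top]=I+\sum_l\frac{s_l}\mu\Delta_l+O_\prec(n^{-1/3})$$
in operator norm.

For each $\theta$, the variable $v_l^\top\Sigma_\theta Av_j-\delta_{jl}\mu\varphi(\theta)$ has $L^q$ norm $O_q(n^{-1/2})$. Therefore
$$\Delta_lAv_j=\delta_{jl}\,\mu Av_j+O_\prec(n^{-1/2}),\qquad\langle Av_j,Av_l\rangle=\delta_{jl}\,\mu+O_\prec(n^{-1/2}).$$
Let $\omega=n^{-2}\Omega_{11}$. The Schur complement formula gives
$$\omega=1+\mu\sum_j\frac{w_j(t)}{1+s_j}+O_\prec(n^{-2/3}).$$
By (18) at $x=-1$, the main terms for $t=0$ and $t=1$ differ by at least
$$a(1+s)^{-k}\ge n^{-1/2+2c}\tag{19}$$
for some $c>0$ and all large $n$.

### D.3 The priors are indistinguishable

Condition on the labels and on $\xi_1,\dots,\xi_n$, whose law does not depend on $t$. Write $\Sigma_i=\Sigma_{\theta_i}$, $\eta_i=\varphi(\theta_i)\xi_i$, and $F_{ij}=\operatorname{tr}(\Sigma_i\Sigma_j)$.

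The matrix $F/n$ has the same nonzero eigenvalues as the empirical version of the operator defining $\bar d$. The mean squared Hilbert–Schmidt error of that empirical operator is $O(p^2/n)$. So, with probability tending to one,
$$|\eta|^2\le Cn,\qquad\|F\|\le(1-c')\Lambda,\qquad\text{where }\Lambda=\rho^2\bar d^{\,2},$$
for a constant $c'>0$. We work on this event.

Introduce formal variables $y_1,\dots,y_n\in\mathbb R^p$. Put $W=[\Sigma_i^{1/2}y_i]_{i\le n}$ and $S=W^\top W/p$. For a polynomial $f=\sum_\alpha f_\alpha y^\alpha$, define $\|f\|_{\mathcal F}^2=\sum_\alpha\alpha!\,|f_\alpha|^2$.

Replacing monomials by Hermite polynomials turns a homogeneous $f$ of degree $r$ into a polynomial $H_f$ with
$$\mathbb E\big[H_f(g)e^{\mathrm i\langle y,g\rangle}\big]=\mathrm i^rf(y)e^{-|y|^2/2},\qquad\mathbb EH_f(g)^2=\|f\|_{\mathcal F}^2.\tag{20}$$

**Lemma 3.** *For $l\le L=O(\log n)$ and any $\eta'\in\mathbb R^n$,*
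$$\|\eta^\top S^{l+1}\eta'\|_{\mathcal F}\le C\sqrt{L/n}\,(\rho\mu)^l\,|\eta|\,|\eta'|.$$

*Proof.* All norms of polynomials are $\|\cdot\|_{\mathcal F}$. In this norm, multiplication by a coordinate $y_b$ is adjoint to $\partial_b$. Hence
$$\Big\|\sum_by_bf_b\Big\|^2=\sum_b\|f_b\|^2+\sum_{b,b'}\langle\partial_{b'}f_b,\partial_bf_{b'}\rangle.$$
Also, $\sum_b\|\partial_bf\|^2=r\|f\|^2$ in degree $r$.

Let $f$ and $h$ be homogeneous of degree $r$, with values in $\mathbb R^n$ and $\mathbb R^p$. For $D\succeq0$ and $\nu\in\mathbb R_+^n$, these identities and Cauchy–Schwarz give
$$\|D^{1/2}Wf\|^2\le\sum_i\operatorname{tr}(D\Sigma_i)\|f_i\|^2+\kappa r\|D\|\,\|f\|^2,$$
$$\sum_i\nu_i\|(W^\top h)_i\|^2\le\sum_i\nu_i\|\Sigma_i^{1/2}h\|^2+\kappa r|\nu|_\infty\|h\|^2,$$
$$\|\eta^\top W^\top h\|^2\le\kappa(r+1)|\eta|^2\|h\|^2.$$

Take $\nu=\sum_{j\ge0}(F/\Lambda)^j\mathbf 1$. Then $F\nu\le\Lambda\nu$ entrywise, and $|\nu|\le C\sqrt n$. Since $\nu=\mathbf 1+F\nu/\Lambda$ and $0\le F_{ij}\le Cn$, we get $1\le\nu_i\le C$.

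Use the first two inequalities, with $D=\sum_i\nu_i\Sigma_i$ and with $D=I$. They show that applying $W^\top W$ multiplies $\sum_i\nu_i\|f_i\|^2$ by at most $\Lambda+CnL$. As $\Lambda\asymp n^2$, iteration gives
$$\|(W^\top W)^l\eta'\|^2\le C\Lambda^l|\eta'|^2.$$
Applying $W$ and then $\eta^\top W^\top$ costs a further factor $CnL|\eta|^2$. Divide by $p^{2l+2}$ and use $\sqrt\Lambda/p=\rho\mu$. ∎

Evaluate the characteristic function of $(z_1,\dots,z_n)$ at $(u_1,\dots,u_n)$, and put $y_i=\Sigma_i^{1/2}u_i$. Let $b_j=s_j/\mu$ and $\chi_j=\sqrt{w_j}\,\eta+\sqrt{b_j}\,\zeta_j$, where $\zeta_j\in\mathbb R^n$ collects the $n$ draws.

Integrating $v_j$ gives the factor $e^{-\chi_j^\top S\chi_j/2}$. Integrating the remaining Gaussians gives
$$\Phi_t=e^{-|y|^2/2}\prod_j\det(I+b_jS)^{-1/2}\exp\Big(-\frac{w_j(t)}2\,\eta^\top S(I+b_jS)^{-1}\eta\Big).$$
Inserting $\chi_j/\sqrt{w_j}$ in the expectation multiplies it by $(I+b_jS)^{-1}\eta$.

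Put $m_l=\sum_j\dot w_js_j^l$. The finite geometric expansion gives
$$-\frac{2\,\partial_t\Phi_t}{\Phi_t}=\sum_{l<L}\frac{m_l}{(-\mu)^l}\,\eta^\top S^{l+1}\eta+\sum_j\dot w_j(-b_j)^L\,\eta^\top S^{L+1}(I+b_jS)^{-1}\eta.$$
By (20), it follows that $\partial_t\Phi_t=\mathbb E[V_t\,e^{\mathrm i\langle u,z\rangle}]$. Here $V_t$ is the corresponding combination of the Hermite polynomials of $\eta^\top S^{l+1}\eta$ and $\eta^\top S^{L+1}\chi_j/\sqrt{w_j}$, evaluated at $(g_1,\dots,g_n)$. By uniqueness of Fourier transforms, the total variation distance between $t=0$ and $t=1$ is at most $\int_0^1\mathbb E|V_t|\,dt$.

By (18), $m_l\ge0$ and $\sum_lm_l\rho^l\le a\rho^k(1-s)^{-k}$. Lemma 3 therefore gives
$$\mathbb E|V_t|\le C\sqrt{Ln}\;a\rho^k(1-s)^{-k}+n^Cs^L.$$
Take $L$ to be a large multiple of $\log n$. The right side is then $O((\log n)^{-1/2})$. The artificial samples are produced from $X$ by a fixed kernel, so they cannot increase the distance.

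### D.4 Conclusion

The two priors give laws at total variation distance $o(1)$, and the values of $\omega$ are separated as in (19). Any test between them has error at least $1/2-o(1)$ under one prior. This proves the claim for $\Omega_{11}$.

For $T$, note that $\|n^{-2}\Omega-\omega\,e_1e_1^\top\|_*=O(1/n)$ on $\mathcal N_\delta$. Hence
$$\operatorname{tr}\Omega\le Cn^2,\qquad n^{-2}T=\omega R_{11}+O(1/n).$$
The entry $R_{11}$ is observed, and $1/R_{11}\le(R^{-1})_{11}\prec1$ by H3. If $|\tilde T-T|<n^{-1/2+c}\operatorname{tr}\Omega$, then w.o.p. $\tilde T/(n^2R_{11})$ is within $o(n^{-1/2+2c})$ of $\omega$, which identifies $t$. This event must therefore fail with probability at least $1/3$ for some law in $\mathcal N_\delta$. ∎
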